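# A Sharp Cube-Root Threshold for Random Colors in Universal GNNs with Applications to Fair Graph Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing Graph Neural Networks (GNNs) become universal when their nodes receive independent random colors. Existing proofs need all colors to be distinct, which takes about $n^2$ colors on $n$ nodes, while the best known lower bound is $n^{1/10}$. We close this gap. With $q$ colors, the optimal failure probability of one evaluation is $\Theta(\min\{1,n/q^3\})$, so $\frac13\log_2 n\pm O(1)$ random bits per node are necessary and sufficient. Below this threshold, and for $q\ge n^{\gamma}$ with any fixed $\gamma>0$, the optimal number of independent evaluations is $\exp(\Theta(n/q^3))$. The lower bound encodes a parity of majorities in a graph and bounds the network by the noise stability of the parity. The upper bound recovers the graph through a majority vote among nodes with nearly equal neighborhoods. The same threshold governs when a GNN can recognize arbitrary structural subpopulations.

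## I. Introduction

Message passing is the standard way to learn from graphs, and its expressive power is well understood. A message-passing GNN gives equal outputs on graphs that the Weisfeiler-Leman test (1-WL) fails to separate [2], [3]. A simple remedy is to attach a random color to every node [4], [5]. The network can then represent every invariant function on graphs with at most $n$ nodes, with high probability [4], [6].

These universality proofs use the colors as unique identifiers. By the birthday bound, this takes about $n^2$ colors, or $2\log_2 n$ bits per node. Nerem et al. [7] recently asked how expressive power depends on the number $q$ of colors and the number $s$ of independent evaluations, called trials. They constructed graphs that require $s=\exp(\Omega(n/q^{10}))$ trials. To our knowledge, the palette size needed for universality was therefore known only to lie between $n^{1/10}$ and $n^2$.

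In this work we determine it, together with the trade-off between colors and trials (Theorem 6).

- One trial is universal with failure probability $\delta\le 1/3$ exactly when $q$ is at least of order $(n/\delta)^{1/3}$.
- For $n^\gamma\le q\le cn^{1/3}$, the optimal number of trials is $\exp(\Theta(n/q^3))$.

Our question is motivated in part by the proposal of Pal [1] to study node features and graph structure together. That proposal treats subpopulations of nodes as Boolean objects and regards functions of high Fourier degree, such as parity, as barriers to expressivity. For the lower bound, we show that random colors act as erasure noise on a Boolean function encoded by subpopulations. We state this step in the Fourier language of [1], but use none of its theorems.

For the upper bound, we treat neighborhoods as Boolean indicator vectors and correct them by majority.

The upper bound cannot come from unique identifiers, or even from 1-WL identifying the colored graph. For example, when $q=o(n^{2/3})$, a union of $n/3$ triangles almost certainly contains two identically colored triangles, which 1-WL cannot tell from a hexagon. The network has to choose among several graphs consistent with what it sees. We give one rule for this choice that works for every input graph.

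## II. Related Work and Background

### A. Expressive Power of GNNs

The correspondence between message passing and 1-WL was established in [2], [3] and extended to global readouts in [8]. Graph coverings as an obstacle to anonymous computation go back to Angluin [9]. The graphs identified by 1-WL were characterized in [10], [11]. From these works we borrow the idea of complementing the edges between color classes to obtain a sparse graph. In our setting, the choice of what to complement must depend on nodes outside the two classes.

It is also known that 1-WL succeeds on random graphs [12] and on graphs with randomly perturbed edges [13]. Here the edges are arbitrary and only the colors are random.

### B. Approximation Ability of GNNs with Random Features

Universality with random features was proved in [4] and extended in [6]. Sato et al. [5] use random features to simulate local algorithms. Other schemes choose the colors after inspecting the graph [14], [15], which is a different model.

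The closest work is [7]. It joins copies of $2C_3$ and $C_6$ by Cai-Fürer-Immerman parity gadgets [16], so that one monochromatic pair of blocks hides the global parity. We use the same two ingredients. Our additions are that three color coincidences already hide a block, and that a layer of majority gates removes the need to hide two *specified* blocks at once.

**Table I.** Bounds for universality on $n$ nodes, with failure probability $1/3$.

| Source | Colors for one trial | Trials for $n^\gamma\le q\le cn^{1/3}$ |
|---|---|---|
| Unique identifiers [4], [6] | $O(n^2)$ | no bound |
| Nerem et al. [7] | $\Omega(n^{1/10})$ | $\exp(\Omega(n/q^{10}))$ |
| This paper | $\Theta(n^{1/3})$ | $\exp(\Theta(n/q^3))$ |

### C. Fairness Aware Graph Learning

Subgroup fairness imposes constraints on a rich family of overlapping groups [17]. On graphs, these groups may depend on structure as well as attributes, and a network bounded by 1-WL may be unable to recognize them [1]. Section VI determines how much attribute diversity removes this obstacle.

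### D. Fourier Analysis of Boolean Functions

Write $f:\{0,1\}^m\to\mathbb R$ as $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(z)=(-1)^{\sum_{j\in S}z_j}$. Its noise stability is $\mathrm{Stab}_\rho(f)=\sum_S\rho^{|S|}\hat f(S)^2$ [18]. Let $z$ be uniform, and let $J$ contain each coordinate independently with probability $\rho$. Since $\mathbb E[f\mid J,z_J]=\sum_{S\subseteq J}\hat f(S)\chi_S$, we have
$$\mathbb E\big[\,\mathbb E[f\mid J,z_J]^2\,\big]=\mathrm{Stab}_\rho(f).\tag{1}$$

## III. Preliminaries

Let $\mathcal G_n$ be the set of simple undirected graphs with at most $n$ nodes and with node attributes from a fixed finite set. A graph has node set $V$, adjacency matrix $A$ and neighborhoods $N(u)$. A random coloring $x=(x_v)_{v\in V}$ from a finite palette is *$q$-spread* if the $x_v$ are independent and none takes any value with probability above $1/q$.

The 1-WL test starts from $c_0(v)=(\text{attribute of }v,\,x_v)$ and sets
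$$c_{t+1}(v)=\big(c_t(v),\{\!\{c_t(w):w\in N(v)\}\!\}\big).$$
We call $c_{2n}(v)$ the *stable color* of $v$. The *pattern* $\tau(G,x)$ is the multiset of stable colors, and a *cell* is a class of nodes with the same stable color.

A partition is *equitable* if, for all parts $X,Y$, each node of $X$ has the same number $e(X,Y)$ of neighbors in $Y$. We call these numbers its *counts*. The cells form an equitable partition. We use three standard facts [2], [3], [8].

- **(F1)** If two colored graphs have the same pattern, their nodes can be identified so that they have the same stable colors, cells and counts.
- **(F2)** Suppose two graphs on the same nodes have the same $c_0$ and share an equitable partition that refines $c_0$, with the same counts. Then they have the same pattern.
- **(F3)** The graph-level output of a message-passing GNN, with or without global readouts, is a function of $\tau(G,x)$. Its output at $v$ is a function of $\tau(G,x)$ and $c_{2n}(v)$. Conversely, on $\mathcal G_n$ with a finite palette, every such function is computed exactly by a ReLU GNN with sum aggregation and sum readout.

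For the converse in (F3), encode each $c_t$ by a one-hot vector and use that ReLU networks interpolate any map on a finite set.

**Definition 1 (Universality with $q$ colors and $s$ trials).** A *$(q,s)$-model* evaluates a GNN on $s$ independent uniform colorings $x:V\to[q]$, and applies an arbitrary function to the $s$ graph-level outputs. Let $\mathrm{err}(n,q,s)$ be the least $\delta$ with the following property: for every isomorphism-invariant $f:\mathcal G_n\to\mathbb R$, some $(q,s)$-model outputs $f(G)$ with probability at least $1-\delta$ on every $G\in\mathcal G_n$. Let $s^*(n,q)$ be the least $s$ with $\mathrm{err}(n,q,s)\le1/3$, or $\infty$ if there is none.

As in [7], trials are combined at the graph level. Combining them at each node would amount to enlarging the palette. Our lower bounds use $\{0,1\}$-valued targets, so they also apply to approximation within any error below $1/2$.

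## IV. Boolean Function Barriers to Expressivity of GNNs

In this section graphs have no attributes, and colors are uniform in $[q]$. The *overlap* of two distributions is $\sum_\omega\min\{\mu_0(\omega),\mu_1(\omega)\}$, which equals one minus their total variation distance.

**Definition 2 (Switches and majority gates).** A *switch* with bit $b$ has nodes $(i,\sigma)$ for $i\in\{1,2,3\}$ and $\sigma\in\{0,1\}$. For each $\sigma$ it has the edges
$$(1,\sigma)(2,\sigma),\qquad (2,\sigma)(3,\sigma),\qquad (3,\sigma)(1,\sigma\oplus b).$$
It is two triangles if $b=0$ and a hexagon if $b=1$. It is *erased* if $x_{(i,0)}=x_{(i,1)}$ for all three $i$, which has probability $p=q^{-3}$.

An *$r$-gate* in a graph is an induced disjoint union of $2r+1$ switches, together with a *hub* adjacent to all their nodes. Every other node must be adjacent to all of these switch nodes or to none. The gate has *value* $a\in\{0,1\}$ if exactly $r+a$ of its switches have bit $1$.

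Permuting the switch bits inside a gate does not change the isomorphism type of the graph. We may therefore draw them uniformly among the strings of weight $r+a$, independently of $x$, without changing the law of the pattern.

The *trace* of a gate consists of the colors of its switch nodes and the bits of its unerased switches. The next lemma shows that the network sees only traces, and that a trace often hides the value.

**Lemma 1.** *Changing the bits of erased switches does not change the pattern. If $r\le q^3/4$, the laws of the trace of an $r$-gate under values $0$ and $1$ have overlap at least $(r+1)/(2q^3)$.*

*Proof.* Take the partition whose only non-singleton parts are the pairs $\{(i,0),(i,1)\}$ of the erased switches. It refines $c_0$ and is equitable, with counts that do not depend on the erased bits. The first claim follows from (F2).

Now consider a trace with exactly one erased switch and exactly $r$ ones among the other $2r$ bits. It has exactly one completion of each value. Since $\binom{2r+1}{r}=\binom{2r+1}{r+1}$, it is equally likely under both values. These traces have total probability
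$$(2r+1)p(1-p)^{2r}\,\frac{\binom{2r}{r}}{\binom{2r+1}{r}}=(r+1)p(1-p)^{2r}\ge\frac{(r+1)p}{2},$$
because $(1-p)^{2r}\ge1-2rp\ge1/2$. ∎

**Theorem 1.** *For $n\ge7$ and $q\ge1$,*
$$\mathrm{err}(n,q,1)\ge\min\Big\{\frac{n}{72q^3},\frac1{16}\Big\}.$$

*Proof.* Let $r=\min\{\lfloor(n-7)/12\rfloor,\lfloor q^3/4\rfloor\}$, so that $r+1\ge\min\{n/18,q^3/4\}$. The two graphs consisting of one $r$-gate, of value $0$ or $1$, have $12r+7\le n$ nodes. They are not isomorphic, since they have different numbers of triangles. By Lemma 1, their pattern laws have overlap at least $\min\{n/(36q^3),1/8\}$. Any rule errs on one of them with probability at least half the overlap. ∎

**Definition 3 (Gate encoding).** A *gate encoding* of $z\in\{0,1\}^m$ is a family of graphs $G_z$ on one node set, containing disjoint $r$-gates with $r=\lfloor q^3/4\rfloor$ and differing only in their switch bits. Each gate is assigned to one coordinate $z_j$, which determines its value. At most four gates are assigned to each coordinate.

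The following result shows that the Fourier weight of a target at high degree is nearly invisible, whatever the depth and width of the network.

**Theorem 2.** *Let $(G_z)$ be a gate encoding, let $z$ be uniform, and put $\theta=2^{-12}$. For every $f:\{0,1\}^m\to\mathbb R$ and every $[-1,1]$-valued function $g$ of the pattern,*
$$\big|\mathbb E[f(z)\,g(\tau(G_z,x))]\big|\le\sqrt{\mathrm{Stab}_{1-\theta}(f)}.$$

*Proof.* Let $\nu_{j,a}$ be the joint law of the traces of the gates assigned to $j$, given $z_j=a$. Each gate has overlap at least $1/8$ by Lemma 1, so $\nu_{j,0}$ and $\nu_{j,1}$ have overlap at least $8^{-4}=\theta$. Hence
$$\nu_{j,a}=\theta\,\nu_j^*+(1-\theta)\,\nu'_{j,a}$$
for some distributions $\nu_j^*$ and $\nu'_{j,a}$.

Given $z$, the traces are independent. Together with the colors of the remaining nodes, they determine the pattern. So the pattern can be sampled from $(J,z_J)$ alone, where $J$ retains each coordinate independently with probability $1-\theta$. Conditioning on $(J,z_J)$ bounds the left side by $\mathbb E\,\big|\mathbb E[f\mid J,z_J]\big|$. Now apply Cauchy-Schwarz and (1). ∎

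We next make the parity of $z$ a graph invariant.

**Theorem 3.** *Let $m=\lfloor n/(43q^3)\rfloor\ge2$. There are two non-isomorphic graphs of diameter $2$ in $\mathcal G_n$ whose pattern laws have total variation distance at most $\exp(-m/2^{13})$. Consequently,*
$$s^*(n,q)\ge\tfrac13\exp(m/2^{13}).$$

*Proof.* Take ring nodes $v_{j,\sigma}$ for $j\in\mathbb Z_m$ and $\sigma\in\{0,1\}$. For each $j,\sigma,\sigma'$, add an $r$-gate with $r=\lfloor q^3/4\rfloor$, and join its hub to $v_{j,\sigma}$ and $v_{j+1,\sigma'}$. Give it value $1$ exactly when $\sigma\oplus\sigma'=z_j$. Finally, add an apex adjacent to every other node. This is a gate encoding with $m(48r+30)+1\le43mq^3\le n$ nodes.

Suppose $z$ and $z'$ have equal parity. Choose bits $t_j$ with $t_j\oplus t_{j+1}=z_j\oplus z'_j$. The map $v_{j,\sigma}\mapsto v_{j,\sigma\oplus t_j}$ sends gates to gates of equal value, so it extends to an isomorphism $G_z\to G_{z'}$.

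Conversely, degrees distinguish switch nodes, ring nodes, hubs and the apex. Thus isomorphisms preserve gate values. The ring nodes and the hubs of value $1$ induce two cycles if $z$ has even parity, and one cycle otherwise. So there are exactly two isomorphism types.

The total variation distance between their pattern laws is $\max_g\mathbb E[\chi_{[m]}(z)g(\tau)]$. By Theorem 2 it is at most $(1-\theta)^{m/2}\le\exp(-m/2^{13})$. With $s$ trials the distance grows by a factor of at most $s$, and error $1/3$ requires distance at least $1/3$. ∎

Both lower bounds extend to any i.i.d. coloring with entropy at most $\log q$ per node. Its collision probability $\kappa$ is at least $1/q$, and the proofs apply with $1/\kappa$ in place of $q$.

## V. Formal Reconstruction Framework

We now prove matching upper bounds. Fix $n$ and $q\ge2$, and set
$$L=2+\frac{\log n}{\log q},\qquad D=\lceil4L\rceil,\qquad K=2D,\qquad M=100K^2,\qquad \varepsilon=\frac{4K}{M}.$$
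These parameters are bounded when $q\ge n^\gamma$. We define an integer graph invariant $\Phi$. We then show that, for a good coloring, the input graph is the unique maximizer of $\Phi$ among all graphs with the observed pattern.

### A. Consensus and the Exception Graph

Nothing in this subsection depends on the coloring. Let $d(u,v)$ be the Hamming distance between rows $u$ and $v$ of $A$, and let
$$B_1(u)=\{v:d(u,v)\le K\},\qquad B_2(u)=\{v:d(u,v)\le2K\}.$$
Call $u$ *crowded* if $|B_2(u)|\ge M$, and *lonely* if $|B_1(u)|<2M$. A node may be both. Define
$$\mathrm{dev}_u(w)=\Pr_{u'\in B_2(u)}[A(u',w)\ne A(u,w)],\qquad\text{so that}\qquad\sum_w\mathrm{dev}_u(w)\le2K.\tag{2}$$

The next lemma says that two large sets of similar rows span an almost constant block. Similar observations underlie regularity lemmas for graphs of bounded VC-dimension [19].

**Lemma 2.** *For crowded nodes $u,w$, possibly equal, there is a bit $\beta(u,w)=\beta(w,u)$ such that*
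$$\Pr_{w'\in W}[A(u,w')\ne\beta(u,w)]\le\varepsilon\quad\text{for every }W\subseteq B_2(w)\text{ with }|W|\ge M.\tag{3}$$
*If $v$ is crowded and $d(u,v)\le K$, then $\beta(v,w)=\beta(u,w)$.*

*Proof.* Take $U\subseteq B_2(u)$ and $W\subseteq B_2(w)$ of size at least $M$, and independent uniform $u'\in U$ and $w'\in W$. The bit $A(u',w')$ differs from each of $A(u,w')$ and $A(u',w)$ with probability at most $2K/M$. So the independent bits $A(u,w')$ and $A(u',w)$ differ with probability at most $\varepsilon$.

Their means $a,a'$ therefore satisfy $(1-2a)(1-2a')\ge1-2\varepsilon$. Hence both are within $\varepsilon$ of the same bit. This bit does not depend on $U$, because $a$ does not, and it does not depend on $W$, because $a'$ does not. This gives (3) and the symmetry.

Replacing $u$ by $v$ changes $a$ by at most $K/M$, so $|\beta(u,w)-\beta(v,w)|\le2\varepsilon+K/M<1$. ∎

**Definition 4 (Exception invariant).** The *exception graph* $F$ of $G$ has the crowded nodes as its nodes, and adjacency matrix
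$$F(u,w)=A(u,w)\oplus\beta(u,w).$$
Loops are allowed. Let $\Phi(G)$ be the number of connected components of $F$.

If $F(u,w)=1$, then (3) and symmetry give $\mathrm{dev}_u(w),\mathrm{dev}_w(u)\ge1-\varepsilon\ge1/2$. By (2), every row of $F$ has at most $4K$ ones.

**Definition 5 (Locality graph).** Let $I(u)$ contain every $w$ with $\mathrm{dev}_u(w)\ge1/3$. If $u$ is lonely, let $I(u)$ also contain $B_1(u)$ and every $w$ such that $A(u',w)\ne A(u,w)$ for some $u'\in B_1(u)$. The *locality graph* $\Lambda$ joins distinct nodes $u,w\in V$ when $w\in I(u)$ and $u\in I(w)$.

The graph $\Lambda$ contains all non-loop edges of $F$. Its degrees are at most $6K+2M+2MK\le300K^3$.

### B. Good Colorings

A *patch* is a ball of radius $8$ in $\Lambda$, or a component of $F$ with fewer than $D$ nodes. Walks in $F$ may use loops.

**Definition 6 (Good coloring).** A coloring is *good* if none of the following events occurs.

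- **(E1)** For some $u,v$ with $|N(u)\setminus N(v)|\ge D$, the sets $N(u)\setminus N(v)$ and $N(v)\setminus N(u)$ carry the same multiset of colors.
- **(E2)** Some three pairs of nodes in one patch, which form a forest when viewed as edges, are each monochromatic.
- **(E3)** For some $h\ge3$, there are a path $u_0,\dots,u_{h-1}$ and a walk $v_0,\dots,v_{h-1}$ in $F$, with no common node, such that $\mathrm{dist}_F(u_0,v_0)\le2h$ and $x_{u_i}=x_{v_i}$ for all $i$.
- **(E4)** There are walks $u_0,\dots,u_{2D-2}$ and $v_0,\dots,v_{2D-2}$ in $F$, with no common node, such that the first visits exactly $D$ nodes and $x_{u_i}=x_{v_i}$ for all $i$.

To avoid these events we use a form of the local lemma. Its proof follows the counting method of Rosenfeld [20] and of Wanless and Wood [21].

**Lemma 3.** *Let $(x_v)_{v\in V}$ be independent, and consider a finite family of events. Suppose each event $\mathcal E$ depends only on a nonempty set of variables, its scope. Suppose also that $\mathcal E$ has conditional probability at most $p_{\mathcal E}$, given all variables outside some set $S_{\mathcal E}$. Call $2^{|S_{\mathcal E}|}p_{\mathcal E}$ its weight. If for each $v$ the events with $v$ in their scope have total weight at most $\eta\le1/2$, then no event occurs with probability at least $(1-\eta)^{|V|}$.*

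*Proof.* Let $g(U)$ be the probability that no event with scope inside $U$ occurs. We show by induction on $|U|$ that $g(U)\ge(1-\eta)g(U')$ whenever $v\in U$ and $U'=U\setminus\{v\}$.

By the induction hypothesis, $g(U'\setminus S)\le2^{|S|}g(U')$ for every $S$. Sum over the events whose scope contains $v$ and lies in $U$, and condition each on the variables outside $S_{\mathcal E}$. This gives
$$g(U')-g(U)\le\sum_{\mathcal E}p_{\mathcal E}\,g(U'\setminus S_{\mathcal E})\le\eta\,g(U').$$
Since $g(\emptyset)=1$, the lemma follows. ∎

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. If $q\ge L^{C_0}$, then $\eta=L^{C_0}/q^3\le1/2$, and for every $G\in\mathcal G_n$ a $q$-spread coloring is good with probability at least $(1-\eta)^n$.*

*Proof.* Treat each choice of nodes in Definition 6 as a separate event. We bound the total weight at a node $v$. Since $L\ge2$ and $K\le9L$, for large $C_0$ we have $q\ge(512K^4)^2$ and $q\ge4(5K)^7$. Also $n^2q^{-D/2}\le n^2q^{-2L}=q^{-4}$.

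*(E1).* Let $S_{\mathcal E}$ consist of $D$ nodes of the first set difference. The other colors determine the multiset on $S_{\mathcal E}$, so we may take $p_{\mathcal E}=D!\,q^{-D}$. All these events together have weight at most $n^2(K/q)^D\le q^{-4}$.

*(E2).* At most $T=(300K^3+1)^{16}+D$ nodes share a patch with $v$, so at most $T^5$ forests involve $v$. Root each tree, and let $S_{\mathcal E}$ be the three non-root nodes. The weight at $v$ is at most $8T^5/q^3$.

*(E3).* Let $S_{\mathcal E}$ be the nodes of the path, which gives weight $(2/q)^h$. A ball of radius $t$ in $F$ has at most $(5K)^t$ nodes. If $v$ is in the scope, then $u_0$ is within distance $3h$ of $v$. So there are at most $(5K)^{3h}$ choices for $u_0$, then $(5K)^{2h}$ for $v_0$, and $(5K)^{2h}$ for the remaining nodes. The weight at $v$ is at most
$$\sum_{h\ge3}\Big(\frac{2(5K)^7}{q}\Big)^h\le\frac{16(5K)^{21}}{q^3}.$$

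*(E4).* Let $S_{\mathcal E}$ be the $D$ nodes of the first walk. All these events together have weight at most
$$n^2(4K)^{4D}(2/q)^D=n^2(512K^4/q)^D\le q^{-4}.$$

The sum is $K^{O(1)}/q^3$, which is at most $\eta$ for large $C_0$. Also $\eta\le q^{-2}\le1/2$. Apply Lemma 3. ∎

### C. Structure of the Stable Partition

Two distinct cells $X,Y$ are *linked* if $A$ is not constant on $X\times Y$. By equitability, every row and every column of this block is then non-constant. In particular, $|X|,|Y|\ge2$.

A *cluster* is the union of the cells in a connected component of the link relation. The *defect* of a node set is its size minus the number of cells it meets. Cells are monochromatic, so by (E2) every subset of a patch has defect at most $2$ under a good coloring.

A cluster is *small* if its defect is at most $2$, and *large* otherwise. The next lemma shows that large clusters fall apart in the exception graph.

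**Lemma 4.** *Let $x$ be good and let $Z$ be a large cluster. Then:*

1. *Every $u\in Z$ has $|B_2(u)|\ge2M$, and $\beta$ is constant on $X\times Y$ for all cells $X,Y\subseteq Z$.*
2. *$Z$ is a union of components of $F$, each of defect at most $2$.*

*Proof.* **Part 1: cells.** If $u,v$ share a cell, their neighborhoods carry the same multiset of colors. By (E1), $d(u,v)\le K$.

Call a cell *sparse* if all its nodes are lonely, and *dense* otherwise. A sparse cell is a clique of $\Lambda$. A dense cell has a node $u_0$ with $|B_1(u_0)|\ge2M$, and $B_1(u_0)\subseteq B_2(u)$ for every $u$ in the cell. By Lemma 2, $\beta$ is constant on any product of two dense cells.

**Part 2: links.** We claim that if $X,Y$ are linked, then every node of either cell is within $\Lambda$-distance $2$ of the other cell.

If both are dense, the block of $F$ on $X\times Y$ equals the block of $A$ or its complement. Every row and column of it therefore contains a one, and the claim holds.

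Otherwise assume that $X$ is sparse. All columns of the block are non-constant, so $Y\subseteq I(u)$ for every $u\in X$. If $Y$ is also sparse, then by symmetry all pairs in $X\times Y$ are edges of $\Lambda$.

If $Y$ is dense, take $w\in Y$ and $u,u'\in X$ with $A(u,w)\ne A(u',w)$. All but at most $K$ nodes $w'\in B_2(w)$ satisfy $A(u,w')=A(u',w')$, and each such $w'$ disagrees with $w$ at $u$ or at $u'$. Hence
$$\mathrm{dev}_w(u)+\mathrm{dev}_w(u')\ge1-K/M\ge2/3.$$
So $w$ has a $\Lambda$-neighbor in the clique $X$. This proves the claim.

**Part 3: no cell of $Z$ lies in a $\Lambda$-ball of radius $4$.** Suppose that $X$ does. If $Z$ has at most three cells, take all of them. Otherwise take three cells, including $X$, that are connected by links. In both cases their union has defect at least $3$. By Part 2 it lies in a ball of radius $8$, which contradicts (E2).

In particular, all cells of $Z$ are dense. This proves statement 1.

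**Part 4: components.** Suppose a node of a cell $X\subseteq Z$ has an $F$-neighbor $w\notin Z$. Both $A(\cdot,w)$ and $\beta(\cdot,w)$ are constant on $X$. Then every node of $X$ is an $F$-neighbor of $w$, which contradicts Part 3. So $Z$ is a union of components of $F$.

By statement 1, the cells are equitable for $F$ on $Z$. Thus any walk in $F$ from $u\in Z$ can be copied from any node in the cell of $u$, so that the copy passes through the same cells.

Let $Q\subseteq Z$ be a component and let $u\in Q$. By Part 3, the cell of $u$ contains a node $v$ with $\ell=\mathrm{dist}_F(u,v)\ge5$. Suppose $\ell$ is finite, and put $h=\lceil\ell/2\rceil\ge3$. Take the first $h$ nodes of a shortest path from $u$ to $v$, and copy this path from $v$. The two have no common node, since $2h-2<\ell$. This contradicts (E3), so $v\notin Q$.

If $|Q|\ge D$, walk around a $D$-node subtree of $Q$ starting at $u$, and copy the walk from $v$. The copy lies in another component, which contradicts (E4). Hence $|Q|<D$. So $Q$ is a patch and has defect at most $2$. ∎

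### D. The Input Graph Maximizes the Invariant

A switch shows that defect $3$ can hide a bit. The next lemma shows that defect $2$ cannot, which explains why the upper and lower bounds meet.

**Lemma 5.** *Suppose a graph on $k$ nodes has an equitable partition with at least $k-2$ parts. Then the part sizes and counts determine the graph up to a part-preserving isomorphism. Moreover, its part-preserving automorphisms are transitive on each part.*

*Proof.* The counts determine all adjacencies that involve a singleton part. The other parts, if there are any, are one pair, one triple or two pairs. A regular graph on two or three nodes is empty or complete. Between two pairs, the graph is empty, complete or a perfect matching, and swapping the nodes of one pair exchanges the two matchings. Finally, cyclically shifting all parts at once is an automorphism in every case. ∎

**Theorem 5.** *Let $x$ be a good coloring of $G$, and suppose $\tau(H,x')=\tau(G,x)$. Then $\Phi(H)\le\Phi(G)$. If equality holds, some isomorphism $H\to G$ preserves stable colors. Moreover, the cells of $(G,x)$ are the orbits of its automorphism group.*

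*Proof.* Identify the nodes of $G$ and $H$ by (F1), and mark the objects defined from $H$ with a prime. Blocks between cells of different clusters are constant, so they agree in $G$ and $H$. Permuting nodes within cells does not affect these blocks. By Lemma 5, we may apply such a permutation so that $G$ and $H$ also agree on every small cluster. Now $A$ and $A'$ differ only inside large clusters.

**Part 1: $G$ and $H$ have the same crowded nodes and the same $\beta$.** Define a symmetric matrix $P$ by
$$P(u,w)=\begin{cases}\beta(u,w)&\text{if }u,w\text{ lie in the same large cluster},\\A(u,w)&\text{otherwise},\end{cases}$$
and put $R=A-P$ and $R'=A'-P$. Both vanish except inside large clusters.

A row of $R$ has at most $4K$ nonzero entries, since each is a one of $F$. The same row of $R'$ has equally many. Indeed, $P$ is constant on each block of a large cluster, and $A$ and $A'$ have the same counts.

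Each column of $R'-R=A'-A$ is supported in the large clusters and sums to zero on every cell. Each row of $P$ is constant on every cell of a large cluster. Hence $P(R'-R)=0$, and by symmetry $(R'-R)P=0$. Therefore
$$A'^2-A^2=R'^2-R^2.$$
Row $u$ of the right side has at most $32K^2\le M$ nonzero entries, and it vanishes if $u$ is in a small cluster.

Degrees agree in $G$ and $H$, and $d(u,v)=\deg u+\deg v-2A^2(u,v)$. So $B_2'(u)=B_2(u)$ for $u$ in a small cluster. For $u$ in a large cluster, Lemma 4 gives $|B_2(u)\cap B_2'(u)|\ge2M-M=M$. Thus the two graphs have the same crowded nodes.

For crowded $u,w$, apply (3) in both graphs with $W=B_2(w)\cap B_2'(w)$, which has at least $M$ nodes. Row $u$ of $A$ and row $u$ of $A'$ differ in at most $8K$ places. Hence
$$|\beta(u,w)-\beta'(u,w)|\le2\varepsilon+8K/M<1,$$
so $\beta'=\beta$.

It follows that $F$ and $F'$ differ only inside large clusters. Each large cluster $Z$ is thus a union of components of $F'$ as well as of $F$. On $Z$ the two graphs have the same counts. They also have the same loops, which are constant on cells, so we ignore loops from now on.

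**Part 2: the components of $F$ are as small as possible.** Fix a large cluster $Z$, and let $e_F$ denote these common counts. They are positive for linked cells. Any component $Q'\subseteq Z$ of $F$ or $F'$ satisfies
$$|Q'\cap X|\,e_F(X,Y)=|Q'\cap Y|\,e_F(Y,X),$$
and so does $Z$ itself. Following links, we obtain
$$|Q'\cap X|=\frac{|Q'|}{|Z|}\,|X|\quad\text{for every cell }X\subseteq Z.\tag{4}$$

Let $Q\subseteq Z$ be a component of $F$. We claim that $|Q'|\ge|Q|$. If $Q$ meets some cell in exactly one node, this follows from (4). Otherwise, since $Q$ has defect at most $2$, its intersections with the cells have sizes $(2)$, $(3)$ or $(2,2)$.

- In the first case all nodes have $F$-degree $1$, so $|Q'|\ge2$.
- In the second case all nodes have $F$-degree $2$, so $|Q'|\ge3$.
- In the third case $Q$ is connected on four nodes, so one cell has $F$-degree at least $2$ and $|Q'|\ge3$. By (4), $|Q'|$ is even, so $|Q'|\ge4$.

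**Part 3: conclusion.** By Part 2, all components of $F$ in $Z$ have the same size, and no component of $F'$ in $Z$ is smaller. Summing over the large clusters gives $\Phi(H)\le\Phi(G)$.

If equality holds, then within each large cluster all components of $F$ and $F'$ have equal size. By (4) and Lemma 5, they are isomorphic by cell-preserving maps. So a cell-preserving permutation of $Z$ takes $F'$ to $F$. Since $\beta$ is constant on blocks, it takes $A'=\beta\oplus F'$ to $A=\beta\oplus F$ on $Z$. Together these permutations give the required isomorphism.

For the last statement, note that a cell-preserving automorphism of one cluster extends by the identity to an automorphism of $(G,x)$. In a small cluster, such maps are transitive on each cell by Lemma 5. In a large cluster, combine Lemma 5 inside a component of $F$ with exchanges of the isomorphic components. Conversely, every automorphism of $(G,x)$ preserves stable colors. ∎

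### E. The Threshold and the Trade-off

**Theorem 6.** *There are absolute constants $c,C>0$ such that the following hold for all $n\ge7$ and $q\ge2$, where $L=2+\log n/\log q$.*

1. *$c\min\{1,n/q^3\}\le\mathrm{err}(n,q,1)\le Cn/q^3$.*
2. *If $q^3\le cn$, then $s^*(n,q)\ge\exp(cn/q^3)$.*
3. *If $q\ge L^C$, then $s^*(n,q)\le\lceil2\exp(L^Cn/q^3)\rceil$.*

*Proof.* The lower bounds follow from Theorems 1 and 3.

For the upper bounds, list the isomorphism types in $\mathcal G_n$ in nondecreasing order of $\Phi$. Let $\mathrm{Dec}(\tau)$ be the last type that has a coloring with pattern $\tau$. For every $x$, the type $\mathrm{Dec}(\tau(G,x))$ is $G$ or comes after $G$. For good $x$ it is $G$, by Theorem 5.

By (F3), a GNN can output the one-hot encoding of $\mathrm{Dec}(\tau)$. Average these outputs over the $s$ trials, take the first type with a nonzero entry, and return the value of the target on it. The answer is correct whenever at least one coloring is good.

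If $q\ge L^{C_0}$, Theorem 4 shows that each coloring is good with probability at least $(1-\eta)^n\ge e^{-2\eta n}$. With $s=\lceil2e^{2\eta n}\rceil$ trials, the error is at most $e^{-2}<1/3$. This proves statement 3.

The upper bound in statement 1 is trivial if $q^3<Cn$. Otherwise $L\le5$, and $q\ge5^{C_0}$ when $C$ is large. The error of one trial is then at most $\eta n\le5^{C_0}n/q^3$. ∎

Theorem 6 has the following consequences.

- For $0<\delta\le1/3$, the least palette with one-trial error at most $\delta$ has size $\Theta((n/\delta)^{1/3})$.
- For fixed $\gamma>0$, large $n$ and $n^\gamma\le q\le(cn)^{1/3}$, we have $\log s^*(n,q)=\Theta_\gamma(n/q^3)$. The bounds on $\log s^*$ agree within a polylogarithmic factor down to $q=(\log n)^C$.
- With $n^a$ trials, for fixed $a>0$, the least palette has size $\Theta_a((n/\log n)^{1/3})$.

## VI. Application to Fair Graph Learning

A network can measure a fairness gap on a group only if it can tell which nodes belong to that group. A *subpopulation rule* is a Boolean function $f(G,x,v)$ that is invariant under isomorphisms of colored graphs with a distinguished node. It may combine any circuit on the attributes with any structural condition.

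The colors may be added noise. They may also be attribute profiles of the individuals, provided these are independent given the graph. In that case, being $q$-spread means that no individual falls into any one intersectional group with probability above $1/q$.

**Theorem 7.** *Fix a finite palette and a finite family of subpopulation rules. There is a GNN with global readout such that, for every $G\in\mathcal G_n$ and every $q$-spread coloring, it outputs the correct membership of all nodes under all rules with probability at least $1-Cn/q^3$.*

*Conversely, for $n\ge7$ and uniform colors, every GNN for the single rule "$v$ lies in a $4$-clique" misclassifies a node of some $G\in\mathcal G_n$ with probability at least $c\min\{1,n/q^3\}$.*

*Proof.* Given the pattern $\tau$, choose a colored graph $(H,x')$ with this pattern that maximizes $\Phi(H)$. At node $v$, output $f(H,x',w)$ for a node $w$ with the same stable color as $v$. A GNN can do this by (F3). If $x$ is good, Theorem 5 gives an isomorphism $(H,x')\to(G,x)$ that takes $w$ to $v$, so all outputs are correct. The probability bound follows as in Theorem 6.

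In the two graphs of Theorem 1, the numbers of nodes in a $4$-clique differ. Correct memberships would therefore distinguish them, which gives the converse. ∎

Maximizing $\Phi$ does not require a search over all graphs. For a good coloring, Algorithm 1 reconstructs the colored graph in polynomial time.

> **Algorithm 1. Consensus decoding**
>
> **Input:** the sizes, initial colors and counts of the cells.
>
> 1. Build any graph $H$ with these data, using a regular graph inside each cell and a biregular graph between each two cells.
> 2. Compute the bits $\beta$ and the exception graph of $H$.
> 3. For each large cluster $Z$:
>    - Find a smallest graph $Q$ of defect at most $2$ with the counts and loops of the exception graph on $Z$.
>    - Let $F^*$ consist of disjoint copies of $Q$ that fill the cells of $Z$.
>    - Replace the adjacency matrix on $Z$ by $\beta\oplus F^*$.
> 4. Return the resulting graph.

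Part 1 of the proof of Theorem 5 shows that step 2 finds the correct bits on the large clusters, whichever $H$ was built. The argument of Part 2 uses only the counts, so with Lemma 5 it shows that step 3 finds the correct component. By (4), at most three vectors of cell sizes have to be tried for $Q$. For each of them, the edges are forced except among at most four nodes.

## VII. Conclusion

A message-passing GNN needs $\frac13\log_2n\pm O(1)$ random bits per node to be universal, one sixth of what random unique identifiers require. With fewer bits, the number of trials grows exponentially in $n/q^3$. Both directions trace back to one configuration: three color coincidences can hide a parity bit, and two cannot.

Our results concern representation. They give no efficient bound on network width and no guarantee about training, and we have not optimized the constants, which are large. For palettes below a fixed power of $\log n$, we prove only the lower bound on the number of trials.

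## References

[1] M. Pal, "A Boolean function-theoretic framework for expressivity in GNNs with applications to fair graph mining," arXiv:2601.12751, 2026.

[2] K. Xu, W. Hu, J. Leskovec, and S. Jegelka, "How powerful are graph neural networks?" in *ICLR*, 2019.

[3] C. Morris et al., "Weisfeiler and Leman go neural: Higher-order graph neural networks," in *AAAI*, 2019.

[4] R. Abboud, İ. İ. Ceylan, M. Grohe, and T. Lukasiewicz, "The surprising power of graph neural networks with random node initialization," in *IJCAI*, 2021.

[5] R. Sato, M. Yamada, and H. Kashima, "Random features strengthen graph neural networks," in *SDM*, 2021.

[6] L. Gonon, T. Meyer-Brandis, and N. Weber, "Universality and approximation rates of graph neural networks with random features," arXiv:2607.26699, 2026.

[7] R. R. Nerem, M. Black, A. Vasileiou, C. Morris, and Y. Wang, "The expressive power of random-feature MPNNs across graph sizes," arXiv:2610.12809, 2026.

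[8] P. Barceló et al., "The logical expressiveness of graph neural networks," in *ICLR*, 2020.

[9] D. Angluin, "Local and global properties in networks of processors," in *STOC*, 1980.

[10] V. Arvind, J. Köbler, G. Rattan, and O. Verbitsky, "Graph isomorphism, color refinement, and compactness," *Computational Complexity*, vol. 26, 2017.

[11] S. Kiefer, P. Schweitzer, and E. Selman, "Graphs identified by logics with counting," in *MFCS*, 2015.

[12] L. Babai, P. Erdős, and S. M. Selkow, "Random graph isomorphism," *SIAM J. Comput.*, vol. 9, 1980.

[13] M. Anastos, M. Kwan, and B. Moore, "Smoothed analysis for graph isomorphism," arXiv:2410.06095, 2024.

[14] G. Dasoulas, L. Dos Santos, K. Scaman, and A. Virmaux, "Coloring graph neural networks for node disambiguation," in *IJCAI*, 2020.

[15] P. Pellizzoni, T. H. Schulz, D. Chen, and K. Borgwardt, "On the expressivity and sample complexity of node-individualized graph neural networks," in *NeurIPS*, 2024.

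[16] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[17] M. Kearns, S. Neel, A. Roth, and Z. S. Wu, "Preventing fairness gerrymandering: Auditing and learning for subgroup fairness," in *ICML*, 2018.

[18] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[19] J. Fox, J. Pach, and A. Suk, "Erdős-Hajnal conjecture for graphs with bounded VC-dimension," *Discrete Comput. Geom.*, vol. 61, 2019.

[20] M. Rosenfeld, "Another approach to non-repetitive colorings of graphs of bounded degree," *Electron. J. Combin.*, vol. 27, 2020.

[21] I. M. Wanless and D. R. Wood, "A general framework for hypergraph coloring," *SIAM J. Discrete Math.*, vol. 36, 2022.
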